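# Counting Reports: Which Loss-Based Task Weights Survive Partial Participation in Federated Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based weighting lets a federated server balance $m$ tasks using only scalar losses reported by sampled clients. The guarantee for FedHV, which applies hypervolume weights in this way, has an error floor under partial participation. Since biased weights still lie in the simplex, one might expect the bias merely to select another Pareto-stationary point. We show that this is false and determine which rules do reach Pareto stationarity. Consider any continuous rule that reads $n$ recent reports from a population of $N>2n$ clients. It reaches Pareto stationarity on all smooth bounded problems exactly when its expected weights depend, up to scale, only on the global losses and follow the gradient of a scalarization. That direction must then be polynomial of degree at most $n$. Every other rule is kept away from Pareto stationarity for exponentially many rounds on some problem. For every $N$, hypervolume weighting needs exactly $\min\{N,m-1\}$ reports, whereas softmax weighting needs exactly $\lceil(1-1/m)N\rceil$. When $N>2n$, no barrier can use fewer than $m-1$ reports, and weighted hypervolumes are the only barriers that attain this number. FedHV itself fails under any partial participation, even on strongly convex quadratics in three variables with a common Hessian.

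## 1 Introduction

In task-wise federated multi-objective optimization, $N$ clients train one model for $m$ competing tasks. Methods based on gradient geometry exchange task-specific vectors (Yang et al., 2023; Askin et al., 2025). FedHV (Dehghanpour et al., 2026) exchanges only loss values. Given reference losses $r_i$, its server averages the preceding round's reports and sets

$$w_i\propto (r_i-\widehat f_i)^{-1},\qquad \sum_i w_i=1 .$$

With exact global losses, these weights follow the gradient of the hypervolume $\prod_i(r_i-f_i)$ (Miranda and Von Zuben, 2016).

FedHV's bound on the squared Pareto-stationarity residual is $\mathcal O(T^{-1/2})$ plus a report-error term. That term persists whenever heterogeneous clients are subsampled. It is not clear that it should appear in a Pareto guarantee at all. The expected weights belong to the simplex however biased they are, so every equilibrium of the expected update is Pareto-stationary.

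We therefore ask: **which rules for turning sampled loss reports into task weights reach Pareto stationarity, and how many reports do they need?**

The obstruction turns out to be cycling. If the expected weights respond to disagreement among clients, the model can follow a closed path on which the currently weighted loss always decreases. Excluding such paths forces the weights to have an algebraic form, and the degree of that form counts the reports required.

**Contributions.**

- **Characterization.** For rules that read fewer than $N/2$ reports, we give a necessary and sufficient condition for reaching Pareto stationarity. Locally Lipschitz rules that meet it attain $\mathcal O(T^{-1/2})$ without a floor. All rules that violate it can be trapped (Theorem 4.1).
- **Thresholds.** We find the exact number of reports needed for hypervolume and softmax weights (Theorem 4.2). This number characterizes hypervolume among barriers (Corollary 4.4).
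- **Cycling.** Every twice continuously differentiable, nonaffine, simplex-valued function of the averaged reports fails on strongly convex quadratics (Theorem 4.5). Hence the floor in FedHV's Pareto guarantee cannot be removed by a better analysis.

## 2 Related Work

**Federated multi-objective optimization.** FSMGDA and FedCMOO obtain $\mathcal O(T^{-1/2})$ rates from task-gradient information (Yang et al., 2023; Askin et al., 2025). Zhao et al. (2026) obtain $\mathcal O(T^{-2/3})$ under full participation by variance reduction. The closest work is FedHV, whose protocol we adopt and whose analysis is an upper bound for one rule. We know of no earlier characterization of loss-based rules or lower bound on their number of reports.

**Bias in stochastic weighting.** Gradient-based weights can fail to reach Pareto-stationary points when they are correlated with the gradients they multiply (Zhou et al., 2022). Remedies include gradient tracking, double sampling and growing batches (Fernando et al., 2023; Chen et al., 2023; Chen, 2026). Here the weights are fixed before the gradients are sampled, so that mechanism is absent. Plug-in bias for a function of a mean can be removed by averages whose memory grows with the horizon (Ghadimi et al., 2020). Multilevel estimators do the same with occasional large batches (Blanchet et al., 2017; Ganesh and Aggarwal, 2026). Our results identify when a fixed number of reports is enough.

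**Unbiased estimation.** The link between sample size and polynomial degree goes back to Halmos (1946), and a related link appears in multi-observation elicitation (Casalaina-Martin et al., 2017). We use inverse-probability weighting (Horvitz and Thompson, 1952) and symmetrization (Minsky and Papert, 1969). Unbiasedness is not assumed in our setting. We derive a version of it from convergence, and it holds only up to a population-dependent scale. This freedom is what makes both thresholds possible.

**Integrability of preferences.** Ville's axiom relates the absence of closed improving paths to the existence of a utility function (Hurwicz and Richter, 1979). Lemma A.5 is a version of this classical result, with a diagonal construction of the kind used by Hosoya (2013). We realize such paths as stable failures of the federated algorithm, using the ODE method of stochastic approximation (Benaïm, 1999).

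## 3 Loss-Based Weighting Rules

### 3.1 Tasks and slacks

Let $m\ge2$. Client $k$ has losses $f_i^{(k)}$ and slacks $s_i^{(k)}=r_i-f_i^{(k)}$. The global quantities $f_i$ and $s_i$ are averages over the $N$ clients. With $\Delta_m$ the probability simplex, the Pareto-stationarity residual is

$$\mathcal P(\theta)=\min_{\lambda\in\Delta_m}\Big\|\sum_i\lambda_i\nabla f_i(\theta)\Big\| .$$

Fix an open box $\mathcal Z\subseteq\prod_i(0,r_i)$. An *instance* consists of a starting point and smooth maps $s^{(k)}:\mathbb R^d\to\mathcal Z$. These maps have bounded first and second derivatives and take values in a compact subset of $\mathcal Z$. Stochastic gradients are unbiased and bounded. Thus losses are nonnegative, gradient dissimilarity is bounded, and slacks are uniformly positive, as the FedHV analysis requires.

A *population* is a point $x=(x_1,\dots,x_N)\in\mathcal Z^N$, and $\bar x$ is its mean. The population at $\theta$ is $x(\theta)=(s^{(1)}(\theta),\dots,s^{(N)}(\theta))$.

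### 3.2 Federated protocol

In round $t$, the server draws a fresh uniform set $S_t$ of $M$ clients and sends them $\theta^t$ and weights $w^t$. Each selected client reports $s^{(k)}(\theta^t)$ exactly, which is FedHV's default. It then takes $K$ SGD steps of size $\eta_\ell$ on $\sum_iw_i^tf_i^{(k)}$. The server adds $\eta_g$ times the average model change. We fix $K$ and $\eta_g$ and write $\eta=\eta_g\eta_\ell K$.

### 3.3 Rules and targets

A *rule* with window $D\ge1$ computes $w^t\in\mathbb R^m$ as a continuous function of the $DM$ reports from rounds $t-D,\dots,t-1$. The function may depend on the identities of the sampled clients and on a fresh seed from a finite set. The first $D$ rounds use uniform weights. The *report count* is

$$n=\min\{N,DM\}.$$

Let $u(x)$ be the expected weight vector when the population is held at $x$. We require $u(x)$ to be nonnegative and nonzero, and put $\hat u=u/\|u\|_1$. Weights in an individual round may have either sign.

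The rule's *target* is $W(z)=\hat u(z,\dots,z)$, the trade-off it applies when all clients agree. The target is *integrable* if some smooth $G:\mathcal Z\to\mathbb R$ has $\nabla G(z)$ equal to a positive multiple of $W(z)$ at every $z$. The rule is *normalized* if its weights always sum to one.

On a box where its numerical floor is inactive, FedHV is a normalized rule with $D=1$ and $W_i(z)\propto1/z_i$.

**Definition 3.1.** A rule is *consistent* if, on every instance, the choice $\eta=T^{-1/2}$ gives $\mathbb E\min_{t<T}\mathcal P(\theta^t)^2\to0$ as $T\to\infty$.

A rule is *trapped* if there are an instance with exact local gradients and constants $\kappa,c>0$ such that, for all sufficiently small $\eta$,

$$\Pr\big[\mathcal P(\theta^t)\ge\kappa\ \text{ for all }t\le e^{c/\eta}\big]\ge1-e^{-c/\eta}.$$

A trapped rule is not consistent. It fails under every step size $\eta=T^{-a}$ with $a>0$, even if the best iterate is returned.

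## 4 Theoretical Guarantees

### 4.1 Main result

**Theorem 4.1 (Characterization).** *Let $n<N/2$. Every rule is either consistent or trapped. It is consistent if and only if*

- *(a) $\hat u(x)=W(\bar x)$ for every population $x$, and*
- *(b) $W$ is integrable.*

*The targets of consistent rules are exactly the integrable maps $W:\mathcal Z\to\Delta_m$ of the form*

$$W=\frac{p}{p_1+\dots+p_m},\tag{1}$$

*where $p_1,\dots,p_m$ are polynomials of degree at most $n$ whose sum is positive on $\mathcal Z$. If a consistent rule is locally Lipschitz, then $\eta=T^{-1/2}$ gives*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal P(\theta^t)^2=\mathcal O(T^{-1/2}).\tag{2}$$

The proof first shows that a failure of (a) produces a closed improving path, and that any such path can be built into a trapping instance. Next, (a) and the limited number of reports force (1). For the resulting smooth target, a failure of (b) produces another closed improving path. Appendix A gives the details.

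### 4.2 Report thresholds

The next result holds for all $N$, $M$ and $D$.

**Theorem 4.2 (Exact thresholds).**

1. *Let $\alpha_1,\dots,\alpha_m>0$. A consistent rule with the weighted hypervolume target $W_i\propto\alpha_i/z_i$ exists if and only if $n\ge\min\{N,m-1\}$.*
2. *Let $\beta>0$. A consistent rule with the softmax target $W_i\propto e^{-\beta z_i}$ exists if and only if $n\ge(1-1/m)N$.*
3. *If $n<N$, a normalized rule is trapped unless its target is a polynomial map of degree at most $n$.*

*Below the thresholds in parts 1 and 2, every rule with the stated target is trapped. At or above them, some rule satisfies (2).*

The softmax target is that of smooth Tchebycheff scalarization (Lin et al., 2024). With $N=30$ and $m=5$, as in FedHV's CelebA experiments, hypervolume needs 4 reports and softmax needs 24. Part 2 with $m=2$ also shows that the hypothesis $n<N/2$ is sharp: at $n=N/2$ there is a consistent rule whose target is not rational.

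The hypervolume threshold is attained by a closed-form rule. Suppose $M\ge m-1$ and $D=1$. Draw $m-1$ independent uniform labels from $[N]$. Map the distinct labels into $S_{t-1}$ by a uniformly random injection, obtaining clients $k_1,\dots,k_{m-1}$. Set

$$w_i^t=\prod_{j<i}s_j^{(k_j)}(\theta^{t-1})\prod_{j>i}s_j^{(k_{j-1})}(\theta^{t-1}).\tag{3}$$

**Proposition 4.3 (Product weights).** *Rule (3) has $u_i(x)=\prod_{j\ne i}\bar x_j$. With $\Phi=-\sum_i\log s_i$ and $\eta=T^{-1/2}$, it satisfies $T^{-1}\sum_{t<T}\mathbb E\|\nabla\Phi(\theta^t)\|^2=\mathcal O(T^{-1/2})$ on every instance.*

Here and in (1), $\bar x_j$ and $p_j$ refer to task coordinates. For two tasks, FedHV's weights are $(\widehat s_2,\widehat s_1)/(\widehat s_1+\widehat s_2)$, where $\widehat s$ is the averaged report. Deleting the denominator gives the same expected weights as (3) and makes the rule consistent.

### 4.3 Hypervolume is the cheapest barrier

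Take $\mathcal Z=\prod_i(0,r_i)$. Call a target a *barrier* if, for each $i$, $W(z)\to e_i$ as $z_i\downarrow0$ with the other coordinates fixed. A task about to reach its reference then receives all the weight.

**Corollary 4.4 (Barriers).** *Let $n<N/2$, and suppose a consistent rule has a barrier target. Then $n\ge m-1$. If $n=m-1$, then $W_i\propto\alpha_i/z_i$ for positive constants $\alpha_i$. Moreover, for every $n<N$, every normalized rule with a barrier target is trapped.*

### 4.4 FedHV cycles on quadratics

The traps behind Theorem 4.1 are nonconvex. For the usual plug-in rules, convexity does not help.

**Theorem 4.5 (Strongly convex traps).** *Let $M<N$, and let $W:\mathcal Z\to\Delta_m$ be $C^2$ and not affine. The rule that applies $W$ to the average of the last $DM$ reports is trapped by an instance with $d=3$.*

*On a ball that contains all local and global iterates in the trapping event, all $mN$ client losses are quadratics with one common positive definite Hessian. All reports can be kept within an arbitrarily small distance of a single point of $\mathcal Z$.*

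The theorem applies to FedHV for all $m\ge2$, $K\ge1$ and $M<N$. Because the run stays inside the ball, it is unchanged if the losses are those quadratics everywhere. The expected update has an attracting periodic orbit, created by a Hopf bifurcation, that does not meet the Pareto set.

## 5 Discussion

Hypervolume suits partial participation because it is multilinear in the slacks. Its gradient has degree $m-1$, the least possible for a barrier. Normalizing the weights destroys this structure, and no fixed window with $n<N$ can compensate.

The negative results are worst-case statements. The trapped residual is independent of $\eta$ and $T$ but may be small, and we make no claim about how often cycles arise in practice. The positive results use exact local reports and bounded instances, and their constants can grow quickly with $m$. Rules whose memory grows with the horizon are outside our model. For $N/2\le n\le N$, Theorem 4.2 settles the two named targets, but a complete list of attainable targets remains open.

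## Appendix A. Full Theoretical Development

### A.1 Round Filtration and Mean Field

Let $\mathcal F_t$ contain all randomness revealed before $S_t$ is drawn, including the seed for $w^t$. Define the mean field

$$b(\theta)=\sum_iu_i(x(\theta))\nabla s_i(\theta).$$

A *test function* $V$ is bounded and $C^2$, with bounded first and second derivatives. Write $\Delta_tV=V(\theta^{t+1})-V(\theta^t)$. Constants below may depend on the rule, the instance and $V$, but not on $t$, $T$ or $\eta$.

**Lemma A.1 (Drift).** *There is a deterministic function $\varepsilon(\eta)$, tending to zero with $\eta$, such that almost surely for $t\ge D$,*

$$\big|\mathbb E[\Delta_tV\mid\mathcal F_{t-D}]-\eta\langle\nabla V,b\rangle(\theta^t)\big|\le\eta\,\varepsilon(\eta).$$

*For a locally Lipschitz rule, $\varepsilon(\eta)=\mathcal O(\eta)$.*

*Proof.* The weights are bounded by compactness. Hence every local iterate of round $t$, and also $\theta^{t+1}$, lies within $\mathcal O(\eta)$ of $\theta^t$. The weight $w^t$ is $\mathcal F_t$-measurable, $S_t$ is uniform, and stochastic gradients are unbiased. Smoothness therefore gives

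$$\mathbb E[\Delta_tV\mid\mathcal F_t]=\eta\sum_iw_i^t\langle\nabla V,\nabla s_i\rangle(\theta^t)+\mathcal O(\eta^2).$$

Evaluate the inner products, and every report used in $w^t$, at $\theta^{t-D}$ instead. Each argument moves by $\mathcal O(\eta)$. By uniform continuity, the right side changes by $o(\eta)$ uniformly, or by $\mathcal O(\eta^2)$ in the Lipschitz case.

The sets $S_{t-D},\dots,S_{t-1}$ and the seed are independent of $\mathcal F_{t-D}$. The modified weight thus has conditional mean $u(x(\theta^{t-D}))$, and the main term becomes $\eta\langle\nabla V,b\rangle(\theta^{t-D})$. Moving its argument back to $\theta^t$ adds an error of the same order. ∎

**Lemma A.2 (Confinement).** *Suppose $V(\theta^0)\le1$ and $\langle\nabla V,b\rangle\le-c_0<0$ on $\{1\le V\le2\}$. There is $c>0$ such that, for all small $\eta$, with probability at least $1-e^{-c/\eta}$ we have $V(\theta^t)\le2$ for all $t\le e^{c/\eta}$.*

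*Proof.* For $t\ge D$, put $Y_t=(\Delta_tV-\mathbb E[\Delta_tV\mid\mathcal F_{t-D}])/\eta$. Then $|Y_t|\le C$ for a constant $C$. Along each residue class modulo $D+1$, the $Y_t$ are martingale differences.

Suppose $V$ first exceeds 2 at time $t_1\le T$. Let $t_0$ be $D$ plus the last earlier time at which $V\le1$. For small $\eta$, we have $t_0<t_1$ and $V(\theta^{t_0})\le3/2$. Also $1\le V(\theta^t)\le2$ for $t_0\le t<t_1$. With $j=t_1-t_0$, Lemma A.1 gives

$$\sum_{t=t_0}^{t_1-1}Y_t\ \ge\ \frac1{2\eta}+\frac{c_0j}{2}\ \ge\ \sqrt{c_0j/\eta}.$$

For a fixed pair $(t_0,t_1)$, apply Azuma's inequality to each residue class. The displayed event has probability at most $(D+1)e^{-c_1/\eta}$, where $c_1=c_0/(2(D+1)^2C^2)$. Sum over at most $T^2$ pairs, with $T=\lfloor e^{c/\eta}\rfloor$ and $c=c_1/4$. ∎

### A.2 Improving Cycles

An *improving cycle* is a closed piecewise $C^1$ curve $\gamma$ in $\mathcal Z^N$ on which $\langle\hat u(\gamma),\bar\gamma'\rangle$ is bounded below by a positive constant. Here $\bar\gamma$ is the client mean of $\gamma$.

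We may take the curve to be smooth. Indeed, convolution with a narrow smooth kernel keeps it in the convex set $\mathcal Z^N$. It replaces the pairing by an average of its old values plus a uniformly small error.

**Lemma A.3 (Cycles give traps).** *A rule with an improving cycle is trapped.*

*Proof.* Let $\gamma(\tau)$ be smooth and periodic, and set

$$a=\min_\tau\langle\hat u(\gamma),\bar\gamma'\rangle>0,\qquad L=\max_\tau\|\bar\gamma'\|,\qquad\epsilon=\frac a{28L}\le\frac1{28}.$$

Choose a smooth periodic $v(\tau)\in\mathbb R^m$ with $\|v-\hat u(\gamma)\|\le\epsilon/4$. For $\theta=(\tau,y)\in\mathbb R\times\mathbb R^m$, define

$$s_i^{(k)}(\tau,y)=\gamma_{k,i}(\tau)+\delta\sum_{j=1}^m\Big[\big(\mathbf 1_{\{i=j\}}-v_j(\tau)\big)\sin y_j+\cos y_j\Big],$$

and start at $\theta^0=0$. Fix $\delta>0$ small enough that this is an instance, that $\|\hat u(x(\theta))-v(\tau)\|\le\epsilon/2$ everywhere, and that $2\delta\epsilon\max\|v'\|\le a/4$.

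Apply $\sin$, $\cos$ and the product $\odot$ coordinatewise. For $\lambda\in\Delta_m$,

$$\sum_i\lambda_i\nabla_ys_i=\delta\big[\cos y\odot(\lambda-v)-\sin y\big],\qquad\sum_i\lambda_i\partial_\tau s_i=\langle\lambda,\bar\gamma'\rangle-\delta\langle v',\sin y\rangle.\tag{4}$$

Let $V=\epsilon^{-2}\sum_j(1-\cos y_j)$. On $\{V\le2\}$, we have $\cos y_j\ge1/2$ and $\epsilon^2V\le\|\sin y\|^2\le2\epsilon^2V$. On $\{1\le V\le2\}$, equation (4) with $\lambda=\hat u$ therefore gives

$$\langle\nabla V,b\rangle\le\epsilon^{-2}\delta\|u\|_1\,\|\sin y\|\,\big(\epsilon/2-\|\sin y\|\big)\le-\delta\|u\|_1/2 .$$

By compactness, $\|u\|_1$ is bounded away from zero, so Lemma A.2 applies.

It remains to bound $\mathcal P$ on $\{V\le2\}$, where $\|\sin y\|\le2\epsilon$. If $\|\lambda-v\|\ge6\epsilon$, the first expression in (4) has norm at least $\delta(3\epsilon-2\epsilon)$. Otherwise $\|\lambda-\hat u(\gamma)\|\le7\epsilon$, and the second expression is at least $a-7\epsilon L-a/4=a/2$. Thus $\mathcal P\ge\min\{\delta\epsilon,a/2\}$. ∎

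**Lemma A.4 (Heterogeneity gives cycles).** *For any $n$, a rule that violates (a) has an improving cycle.*

*Proof.* There are populations $x,x'$ with the same mean and $\hat u(x)\ne\hat u(x')$. Distinct points of the simplex are linearly independent. Choose $v\in\mathbb R^m$ with $\langle\hat u(x),v\rangle=1$ and $\langle\hat u(x'),v\rangle=-1$.

Adding a vector to a population means adding it to every client. For small $h>0$, consider the polygon

$$x\ \to\ x+hv\ \to\ x'+hv+h^2\mathbf 1\ \to\ x'-h^2\mathbf 1\ \to\ x .$$

Its four mean displacements are $hv$, $h^2\mathbf 1$, $-hv-2h^2\mathbf 1$ and $h^2\mathbf 1$. The first side stays near $x$ and the third stays near $x'$, so both have pairing $h(1+o(1))$. The other two sides have pairing exactly $h^2$. ∎

**Lemma A.5 (Integrability).** *Suppose (a) holds, $W$ is smooth, and there is no improving cycle. Then $W$ is integrable.*

*Proof.* Using homogeneous populations, we see that no closed curve $\zeta$ in $\mathcal Z$ has $\langle W(\zeta),\zeta'\rangle$ bounded below by a positive constant. This property and integrability are preserved when we translate and rescale coordinates and renormalize $W$ accordingly. So assume $\mathcal Z=(0,1)^m$. Call a path *level* if $\langle W(\zeta),\zeta'\rangle=0$ along it.

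For $z\in\mathcal Z$, solve

$$\zeta'=-z+\langle W(\zeta),z\rangle\mathbf 1,\qquad\zeta(0)=z.\tag{5}$$

The solution is level and has the form $\zeta(\tau)=(1-\tau)z+g(\tau)\mathbf 1$, with $g(0)=0$ and $g'\in[\min_iz_i,\max_iz_i]$. It stays in the compact cube $[\min_iz_i,\max_iz_i]^m$ for $\tau\le1$. It ends at $G(z)\mathbf 1$, where $G(z):=g(1)$ is smooth in $z$.

We claim that $G$ is constant on level paths. Otherwise, concatenation with solutions of (5) gives a level path $\zeta$ on $[0,1]$ from a diagonal point to a strictly lower diagonal point. Let $\tilde\zeta=\zeta+he^{L\tau}\mathbf 1$. Since $W$ is Lipschitz near the path, there is a constant $C$, independent of $L$, such that for small $h$,

$$\langle W(\tilde\zeta),\tilde\zeta'\rangle=\langle W(\tilde\zeta)-W(\zeta),\zeta'\rangle+hLe^{L\tau}\ge he^{L\tau}(L-C).$$

Choose $L>C$, and then $h$ small. The path $\tilde\zeta$ still ends on the diagonal below its start. Returning up the diagonal closes an improving cycle, a contradiction.

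Every $v\perp W(z)$ is the initial velocity of a level path, obtained by solving $\zeta'=v-\langle W(\zeta),v\rangle\mathbf 1$ from $z$. Hence $\nabla G(z)=\langle\nabla G(z),\mathbf 1\rangle\,W(z)$.

Finally, replacing $z$ by $z+h\mathbf 1$ changes the initial value in (5) but not its vector field. The derivative of the solution in $h$ is $\varrho(\tau)\mathbf 1$, where $\varrho(0)=1$ and $\varrho'=\langle\mathrm DW(\zeta)\mathbf 1,z\rangle\varrho$. Thus $\langle\nabla G(z),\mathbf 1\rangle=\varrho(1)>0$. ∎

### A.3 Polynomial Structure

**Lemma A.6 (Attainable means).**

1. *The expected weights of a rule have the form $u(x)=\sum_{|I|\le n}u_I(x_I)$, where $I\subseteq[N]$ and each $u_I$ is continuous. Conversely, every nonnegative, nowhere-zero function of this form is the expected weight of a rule. The rule can be taken smooth if the $u_I$ are smooth.*
2. *Fix $a_0,\dots,a_J\in\mathcal Z$. Average $u$ over all populations having exactly $\nu_j$ clients at $a_j$ for $1\le j\le J$ and the remaining clients at $a_0$. The result is a polynomial in $\nu$ of total degree at most $n$.*

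*Proof.* For part 1, condition on the sampled sets and the seed. At most $n$ distinct clients appear. For the converse, let $U=S_{t-D}\cup\dots\cup S_{t-1}$ and output

$$\sum_{I\subseteq U}\frac{u_I}{\Pr[I\subseteq U]},$$

using each client's latest report. The probabilities are positive for $|I|\le n$.

For part 2, put $\nu_0=N-\sum_{j\ge1}\nu_j$ and write $(\cdot)_c$ for the falling factorial. Under a uniform arrangement, a specified assignment on $I$ with $c_j$ copies of $a_j$ has probability $\prod_{j=0}^J(\nu_j)_{c_j}/(N)_{|I|}$. This is a polynomial in $\nu$ of degree at most $|I|$. ∎

**Lemma A.7 (Rigidity).** *Suppose (a) holds. If $2n<N$, then $W$ has the form (1). If the rule is normalized and $n<N$, then $W$ is a polynomial map of degree at most $n$.*

*Proof.* Let $\Lambda_j=\{\nu\in\mathbb Z_{\ge0}^m:\sum_i\nu_i\le j\}$. By Newton interpolation, a polynomial of degree at most $j$ that vanishes on $\Lambda_j$ is zero. For $h>0$, let $\mathcal Z_h$ be the box $\{a\in\mathcal Z:a+Nh\mathbf 1\in\mathcal Z\}$.

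For $a\in\mathcal Z_h$, apply Lemma A.6 with types $a,\ a+Nhe_1,\dots,a+Nhe_m$. The population mean is $a+h\nu$. By (a), we obtain a polynomial vector $P_{a,h}$ of degree at most $n$ such that $P_{a,h}(z)$ is a positive multiple of $W(z)$ for all $z\in a+h\Lambda_N$.

Assume $2n<N$. For nonzero polynomial vectors, write $P\sim P'$ if all minors $P_iP'_j-P_jP'_i$ vanish identically. This is proportionality over the field of rational functions, so it is an equivalence relation.

*Adjacent grid points.* Suppose $a$ and $a+he_j$ lie in $\mathcal Z_h$. The minors of $P_{a,h}$ and $P_{a+he_j,h}$ have degree at most $2n\le N-1$. They vanish on $a+he_j+h\Lambda_{N-1}$, so the two vectors are equivalent. The grid $(a+h\mathbb Z^m)\cap\mathcal Z_h$ is connected by such steps. Consequently $P_{a,h}\sim P_{z,h}$, and hence $P_{a,h}(z)\in\mathbb RW(z)$, for every $z$ in that grid.

*Refinement.* Fix $a\in\mathcal Z$, and take $h$ so small that $a+h\Lambda_N\subset\mathcal Z_h$. For $h'=2^{-l}h$, the grid of spacing $h'$ contains $a+h\Lambda_N$. Both $P_{a,h'}$ and $P_{a,h}$ take values in $\mathbb RW$ there, so they are equivalent. It follows that $P_{a,h}(z)\in\mathbb RW(z)$ on all these finer grids. Their union is dense, so continuity extends the inclusion to $\mathcal Z$.

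*Removing common factors.* We have found, for each $a\in\mathcal Z$, a polynomial vector $P_a$ of degree at most $n$ that takes values in $\mathbb RW$ throughout $\mathcal Z$ and has $P_a(a)\ne0$. These vectors are all equivalent. Divide one of them by the greatest common divisor of its entries, and call the result $p$.

By unique factorization, every $P_a$ is a polynomial multiple of $p$. Thus $p(a)$ is a nonzero multiple of $W(a)$ for every $a$. The sum $\sum_ip_i$ has no zero on the connected set $\mathcal Z$, so it is positive after a possible change of sign. This proves (1).

For a normalized rule, $u=\hat u$, so $P_{a,h}=W$ on $a+h\Lambda_N$. Repeat the first two steps with equality in place of equivalence and differences in place of minors. The differences have degree at most $n\le N-1$, and we obtain $P_{a,h}=W$ on $\mathcal Z$. ∎

### A.4 Proof of Theorem 4.1

We first prove that (a) and (b) are sufficient, for any $n$. Put

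$$V=G\circ s,\qquad g(\theta)=\sum_iW_i(s(\theta))\nabla s_i(\theta).$$

The mean slack stays in a compact subset of $\mathcal Z$, so $V$ is a test function. Both $\nabla V$ and $b$ are positive multiples of $g$, with factors bounded away from zero. Hence $\langle\nabla V,b\rangle\ge c_0\|g\|^2$ for some $c_0>0$. Also $\mathcal P\le\|g\|$, because $W\in\Delta_m$. Take expectations in Lemma A.1 and telescope:

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal P(\theta^t)^2\le\frac1T\sum_{t<T}\mathbb E\|g(\theta^t)\|^2\le C\Big(\frac1{\eta T}+\varepsilon(\eta)+\frac DT\Big).\tag{6}$$

This proves consistency, and it proves (2) in the Lipschitz case.

Now let $n<N/2$. A rule with an improving cycle is trapped by Lemma A.3. A rule without one satisfies (a) by Lemma A.4. Its target has the form (1) by Lemma A.7 and is therefore smooth. Lemma A.5 gives (b), so the rule is consistent. This proves the dichotomy, the criterion, and the necessity of (1).

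Conversely, let an integrable $W$ have the form (1). Each monomial in the expansion of $p(\bar x)$ involves at most $n$ clients. Lemma A.6 supplies a smooth rule with $u(x)=p(\bar x)$, and this rule satisfies (a) and (b). ∎

### A.5 Proof of Theorem 4.2

By Lemmas A.3 and A.4, a rule that is not trapped satisfies (a). Part 3 follows from Lemma A.7.

For the lower bounds in parts 1 and 2, choose $a$ and $a+Nv$ in $\mathcal Z$ and use them as the two types in Lemma A.6. We obtain polynomials $P_1,\dots,P_m$ of degree at most $n$ such that

$$P(k)\text{ is a positive multiple of }W(a+kv),\qquad k=0,\dots,N.\tag{7}$$

*Part 1, necessity.* Suppose $n<N$. Choose $v$ with nonzero entries and pairwise distinct ratios $a_i/v_i$. By (7), the polynomials

$$Q_i(k)=\frac{a_i+kv_i}{\alpha_i}\,P_i(k)$$

agree and are positive at the $N+1$ points $k=0,\dots,N$. Their degrees are at most $n+1\le N$, so they are all the same nonzero polynomial. This polynomial has the $m$ distinct roots $-a_i/v_i$. Hence $m\le n+1$.

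*Part 1, sufficiency.* The function $u_i(x)=\alpha_i\prod_{j\ne i}\bar x_j$ is a sum of smooth terms, each involving at most $\min\{N,m-1\}$ clients. Apply Lemma A.6 and then (6), with $G(z)=\sum_i\alpha_i\log z_i$.

*Part 2, necessity.* Choose $v$ with distinct entries, and put $\lambda_i=e^{-\beta v_i}$. By (7), $P_i(k)=c_ke^{-\beta a_i}\lambda_i^k$ for positive numbers $c_0,\dots,c_N$. Define the nonzero polynomial

$$R(\lambda)=\sum_{k=0}^N(-1)^k\binom Nkc_k\lambda^k .$$

For $0\le j<N-n$, the polynomial $k^jP_i(k)$ has degree less than $N$, so its $N$th finite difference vanishes. Therefore

$$\big[(\lambda\partial_\lambda)^jR\big](\lambda_i)=e^{\beta a_i}\sum_{k=0}^N(-1)^k\binom Nkk^jP_i(k)=0 .$$

Each of the $m$ distinct positive numbers $\lambda_i$ is thus a root of $R$ with multiplicity at least $N-n$. Since $\deg R=N$, we get $m(N-n)\le N$.

*Part 2, sufficiency.* If $m(N-n)\le N$, choose a map $\pi:[N]\to[m]$ that takes each value at least $N-n$ times. Set

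$$u_i(x)=\exp\Big(-\frac\beta N\sum_{k=1}^N\big(x_{k,i}-x_{k,\pi(k)}\big)\Big).$$

This equals $e^{-\beta\bar x_i}$ times a positive factor that does not depend on $i$. It depends only on the clients with $\pi(k)\ne i$, of which there are at most $n$. Apply Lemma A.6 and (6), with $G(z)=-\sum_ie^{-\beta z_i}$. ∎

### A.6 Proofs of Proposition 4.3 and Corollary 4.4

*Proposition 4.3.* Choosing a uniform set $S_{t-1}$ and then a uniform injection into it yields a uniform injection of the labels into $[N]$. This has the same law as applying a uniform permutation of $[N]$ to the labels. So $k_1,\dots,k_{m-1}$ are independent and uniform.

Each product in (3) has one factor for each of $k_1,\dots,k_{m-1}$, which gives the stated mean. The rule is smooth and satisfies (a) and (b). Finally, $\nabla\Phi=-(\sum_is_i^{-1})\,g$, and the scalar factor is bounded on each instance. The rate follows from (6). ∎

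*Corollary 4.4.* By Theorem 4.1, $p_j=W_j\sum_lp_l$ with $\deg p_j\le n$. For $i\ne j$, the barrier property makes $p_j$ vanish on an open subset of the hyperplane $z_i=0$. Hence $z_i$ divides $p_j$, and so $\prod_{i\ne j}z_i$ divides $p_j$.

Since $W_j\to1$ as $z_j\downarrow0$, the polynomial $p_j$ is nonzero. Therefore $n\ge m-1$. If $n=m-1$, then $p_j=\alpha_j\prod_{i\ne j}z_i$, and $\alpha_j>0$ because $p_j\ge0$ on $\mathcal Z$.

If a normalized rule with $n<N$ is not trapped, its target is polynomial by Theorem 4.2. A polynomial barrier would equal $e_i$ on the whole hyperplane $z_i=0$, for each $i$. This gives $e_1=W(0)=e_2$, a contradiction. ∎

### A.7 Proof of Theorem 4.5

We use two published results.

*Hopf theorem* (Kuznetsov, 2004, Chapters 3 and 5). Consider $\dot X=J_\mu X+\frac12\mathsf B(X,X)$, where $\mathsf B$ is symmetric bilinear and $J_\mu$ is smooth in $\mu$. Suppose $J=J_{\mu_0}$ has simple eigenvalues $\pm\mathrm i\omega$ that cross into the right half-plane with positive speed, and that its other eigenvalues have negative real part. Choose $\mathsf q,\mathsf p$ with $J\mathsf q=\mathrm i\omega\mathsf q$, $\mathsf p^*J=\mathrm i\omega\mathsf p^*$ and $\mathsf p^*\mathsf q=1$. Suppose

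$$l_1=\frac1{2\omega}\operatorname{Re}\,\mathsf p^*\Big[-2\mathsf B\big(\mathsf q,J^{-1}\mathsf B(\mathsf q,\bar{\mathsf q})\big)+\mathsf B\big(\bar{\mathsf q},(2\mathrm i\omega-J)^{-1}\mathsf B(\mathsf q,\mathsf q)\big)\Big]<0 .$$

Then for $\mu$ slightly above $\mu_0$ there is an asymptotically stable periodic orbit. Rescaled by its amplitude, it converges to the ellipse $\{\operatorname{Re}(e^{\mathrm it}\mathsf q)\}$ as $\mu\downarrow\mu_0$.

*Converse Lyapunov theorem* (Wilson, 1969). An asymptotically stable compact invariant set of a smooth vector field has a smooth proper function $V_0\ge0$ on its basin of attraction. This function vanishes exactly on the set and has negative derivative along the field elsewhere.

**Step 1: an orbit that avoids a line.** Let $H=\operatorname{diag}(1,2,3)$, $\ell=(\frac12,-1,\frac12)$ and $\xi=\ell^\top\theta$. Consider

$$\dot\theta=b_0(\theta):=-H\theta+(\xi^2-\mu\xi)\mathbf 1 .$$

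We have $\ell^\top\mathbf 1=\ell^\top H\mathbf 1=0$ and $\ell^\top H^2\mathbf 1=1$. Thus $X=(\xi,\dot\xi,\ddot\xi)=(\ell^\top\theta,-\ell^\top H\theta,\ell^\top H^2\theta)$ is a linear change of coordinates, invertible by the Vandermonde determinant. Since $H^3=6H^2-11H+6I$,

$$\dddot\xi+6\ddot\xi+11\dot\xi+(6+\mu)\xi=\xi^2 .$$

This is a standard third-order feedback equation (Kuznetsov, 2004, Chapter 5); we check the Hopf conditions directly.

At $\mu_0=60$, the characteristic polynomial is $\chi(\lambda)=(\lambda+6)(\lambda^2+11)$, so $\omega=\sqrt{11}$. We have

$$\chi(0)=66,\qquad\chi(2\mathrm i\omega)=-66(3+\mathrm i\omega),\qquad\chi'(\mathrm i\omega)=-22+12\mathrm i\omega .$$

The crossing speed is $\operatorname{Re}(-1/\chi'(\mathrm i\omega))=22/2068>0$.

Here $\mathsf B(X,Y)=2X_1Y_1e_3$ and $\mathsf q=(1,\mathrm i\omega,-11)$. Moreover $e_1^\top(\lambda-J)^{-1}e_3=1/\chi(\lambda)$. Taking the residue at $\mathrm i\omega$ gives $\mathsf p^*e_3=1/\chi'(\mathrm i\omega)$. Hence

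$$\omega l_1=\operatorname{Re}\frac{4/\chi(0)+2/\chi(2\mathrm i\omega)}{\chi'(\mathrm i\omega)}=\operatorname{Re}\frac{37+\mathrm i\omega}{660(-22+12\mathrm i\omega)}=-\frac{682}{660\cdot2068}<0 .$$

The limiting ellipse $(\cos t,-\omega\sin t,-11\cos t)$ avoids the axis $\dot\xi=\ddot\xi=0$. We can therefore fix $\mu$ slightly above 60 with an asymptotically stable orbit $\Gamma$ that also avoids this axis. In the original coordinates, the axis is the line $\mathcal L=\{\theta:H\theta\in\mathbb R\mathbf 1\}$.

Take a Lyapunov function $V_0$ for $\Gamma$, scaled so that the compact set $\{V_0\le4\}$ misses $\mathcal L$. Compose it with a smooth nondecreasing function that is the identity on $[0,3]$ and constant on $[4,\infty)$. Extending by that constant gives a test function $V$ on $\mathbb R^3$. By compactness, $\langle\nabla V,b_0\rangle$ is bounded above by a negative constant on $\{1\le V\le2\}$. Fix an open ball $\mathcal B$ containing $\{V_0\le4\}$, and start at $\theta^0\in\Gamma$.

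**Step 2: realizing the field.** Since $W$ is not affine, there are $z\in\mathcal Z$, $j\in[m]$ and $y\in\mathbb R^m$ with $y^\top\nabla^2W_j(z)y\ne0$. Put $a_1=1$, $a_2=-1$, and $a_k=0$ for $k>2$. Let $\hat a$ be the average of $a_k$ over the $DM$ sampled reports. Then $\mathbb E\hat a=0$, and $\mathbb E\hat a^2>0$ because $M<N$. For small $\epsilon>0$, define

$$B=\tfrac12\,\mathbb E[\hat a^2]\,y^\top\nabla^2W_j(z)y\ne0,\qquad h_i=\frac{\mathbf 1_{\{i=j\}}-W_j(z)}{\epsilon^2B}-\frac{\mu^2}4 .$$

On $\mathcal B$, let

$$s_i^{(k)}(\theta)=z_i+\epsilon\,a_ky_i\Big(\xi-\frac\mu2\Big)-\epsilon^5\Big(\tfrac12\theta^\top H\theta-h_i\mathbf 1^\top\theta\Big).\tag{8}$$

Every client loss $r_i-s_i^{(k)}$ has Hessian $\epsilon^5H$ there. To extend (8) to $\mathbb R^3$, multiply $s^{(k)}-z$ by a fixed, compactly supported smooth cutoff equal to one on $\mathcal B$. All slacks are then $z+\mathcal O(\epsilon)$. For small $\epsilon$ this is an instance, and its reports are as close to $z$ as we wish.

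The last term of (8) is $\mathcal O(\epsilon^3)$. Taylor expansion gives, uniformly on $\mathcal B$,

$$u_j(x(\theta))=W_j(z)+\epsilon^2B(\xi-\mu/2)^2+o(\epsilon^2).$$

Because $\sum_iu_i=1$, it follows that $\langle u,h\rangle=\xi^2-\mu\xi+o(1)$. The terms containing $a_k$ cancel in the global slacks, so for every $\lambda\in\Delta_m$,

$$\sum_i\lambda_i\nabla s_i(\theta)=\epsilon^5\big(-H\theta+\langle\lambda,h\rangle\mathbf 1\big)\qquad\text{on }\mathcal B.\tag{9}$$

Taking $\lambda=u$ shows that $\epsilon^{-5}b\to b_0$ uniformly on $\mathcal B$. Fix $\epsilon$ so small that $\langle\nabla V,b\rangle$ is bounded above by a negative constant on $\{1\le V\le2\}$.

**Step 3: trapping.** By Lemma A.2, with probability at least $1-e^{-c/\eta}$ the global iterates stay in $\{V\le2\}$ up to time $e^{c/\eta}$. Local iterates are within $\mathcal O(\eta)$ of them and so stay in $\mathcal B$.

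By (9), $\mathcal P(\theta)\ge\epsilon^5\operatorname{dist}(H\theta,\mathbb R\mathbf 1)$ on $\mathcal B$. The set $\{V\le2\}$ is compact and disjoint from $\mathcal L$, so this lower bound has a positive minimum $\kappa$ on it. The rule is trapped. ∎
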